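\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\medskip{\noindent\bfseries #1}.}
\newcommand{\vn}{\mathsf{vn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathbf{K}}

\title{The Worst Case for Virtual Nodes:\\ Sharp Bounds on the Average Commute Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual node (VN) is a common remedy for oversquashing in message passing neural networks. Southern et al.\ expressed its effect on the average commute time as a sum over the Laplacian spectrum. They observed that this sum can be positive and found experimentally that it tends to be negative on benchmark graphs. We determine the worst case. On every connected graph with $n$ nodes, a VN multiplies the average commute time by at most $60/(27+4\sqrt{53})+O(n^{-1/2})$. The constant, $1.0691\ldots$, is optimal and is approached by random $8$-regular graphs. We also find the optimal constant under every integer bound on the average degree. For average degree at most $4$, a VN adds at most $48$ steps to the average commute time, whatever the size of the graph, and it strictly reduces this time unless one node already meets a constant fraction of the edges. Both statements fail at average degree $5$. The proofs rest on a differential inequality for the trace of the Laplacian resolvent.
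\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) compute on a graph by repeatedly exchanging features along its edges \citep{gilmer}. Information from many nodes may then have to pass through a few vectors of fixed size, a problem known as oversquashing \citep{alon}. Its severity for a pair of nodes has been related to their effective resistance and to the commute time of the random walk between them \citep{black,dg1,dg2}. It is therefore natural to assess a modification of the graph by its effect on commute times.

\xhdr{Virtual Nodes} One of the cheapest modifications is to add a virtual node (VN) adjacent to all other nodes. This lowers every effective resistance, but it also gives the walk more edges on which to spend time. The main theorem of \citet[Theorem 3.1]{southern} gives the net effect as a sum over all Laplacian eigenvalues, whose terms can have either sign. It allows one to evaluate a given graph. It leaves open which classes of graphs benefit from a VN, and how much harm a VN can do to the others.

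\xhdr{Contributions} We strengthen the averaged form of that theorem to sharp bounds that require no knowledge of the spectrum.
\begin{itemize}
\item In Section~\ref{sec:main} we show that a VN increases the average commute time of a sufficiently large graph by less than $6.92\%$. We identify the exact limiting constant, both over all graphs and under each integer bound on the average degree.
\item In the same section we prove that a VN reduces the average commute time of all large graphs with average degree at most $4$ and maximum degree $o(n)$. The number $4$ cannot be replaced by $5$.
\item In Section~\ref{sec:res} we give the inequalities behind these results. In particular, for any graph of average degree $d\ge5$, the trace of the Laplacian resolvent decays at least as fast as the Green function of the $d$-regular tree. No regularity, girth or expansion is assumed.
\end{itemize}

\section{Preliminaries and Related Work}

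\xhdr{Commute Time} Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ nodes, average degree $d=2|E|/n$ and maximum degree $\Delta$. Node $i$ has neighborhood $N_i$ and degree $d_i$. The Laplacian $\mathbf L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ and orthonormal eigenvectors $v_\ell$. The commute time $\tau(i,j)$ is the expected duration of a round trip of the simple random walk between $i$ and $j$. It equals $2|E|$ times the effective resistance \citep{chandra}, that is,
\[
\tau(i,j)=2|E|\sum_{\ell\ge1}\frac{(v_\ell(i)-v_\ell(j))^2}{\lambda_\ell}.
\]

\xhdr{Commute Time With a Virtual Node} Let $G_\vn$ be obtained by joining a new node to every node of $G$. We put no loop at the new node, so that $G_\vn$ has $|E|+n$ edges, as counted in the proof of \citet{southern}. Their theorem is equivalent to
\begin{equation}\label{eq:source}
\tau_\vn(i,j)=2(|E|+n)\sum_{\ell\ge1}\frac{(v_\ell(i)-v_\ell(j))^2}{\lambda_\ell+1},\qquad i,j\in V.
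\end{equation}
Write $\bar\tau$ and $\bar\tau_\vn$ for the averages over $(i,j)\in V^2$, and let $S(s)=\sum_{\ell\ge1}(\lambda_\ell+s)^{-1}$. Then
\begin{equation}\label{eq:ratio}
\bar\tau=2d\,S(0),\qquad \bar\tau_\vn=2(d+2)S(1),\qquad
\rho(G):=\frac{\bar\tau_\vn}{\bar\tau}=\Big(1+\frac2d\Big)\frac{S(1)}{S(0)}.
\end{equation}
Since $\sum_\ell\lambda_\ell=nd$, Cauchy--Schwarz and then Jensen's inequality for $x\mapsto x/(1+x)$ give
\begin{equation}\label{eq:easy}
S(0)\ge\frac{(n-1)^2}{nd},\qquad \rho(G)\le\frac{d+2}{d+1-1/n}\le2.
\end{equation}
This elementary bound tends to $4/3$ on trees. It always exceeds $1$, so it never shows that a VN helps.

\xhdr{Adding Edges and Extremal Resistance} The matrix $(\mathbf L+\mathbf I)^{-1}$ underlying \eqref{eq:source} is the forest matrix of \citet{cheb}. That additional edges can slow a random walk is known from the Braess paradox for Kemeny's constant \citep{kirkland,bodirsky,breen}. In graph learning, \citet{zosso} give an exact formula for the change in commute time when one node is reweighted. The closest extremal problem is that of \citet{jw}, who study how small the average resistance, essentially $S(0)$, can be at a given average degree. The competition between star-like and random regular graphs that they describe also appears here.

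\xhdr{Open Questions and Challenges} To our knowledge, the worst case of $\rho(G)$ has not been determined before. Bounds on $S(0)$ alone do not give it through Jensen's inequality, which loses a constant factor on random regular graphs. We have to compare $S(1)$ and $S(0)$ on the same graph, without loss on regular trees and in the presence of arbitrary cycles and degrees.

\xhdr{Outline of This Work} Section~\ref{sec:main} states the bounds on commute time and Section~\ref{sec:res} the resolvent inequalities that imply them. All proofs are in the appendix.

\section{Virtual Nodes and the Average Commute Time}\label{sec:main}

For real $D>2$ define
\begin{equation}\label{eq:rhoD}
\rho_D=\frac{2(D^2-4)}{(D-2)(D+1)+D\sqrt{(D-1)^2+4}}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $G$ be a simple connected graph with $n\ge2$ nodes, average degree $d$ and maximum degree $\Delta$.
\begin{enumerate}
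\item[(i)] With no further assumption,
\[
\rho(G)\le\rho_8\,e^{4/\sqrt n},\qquad\text{where}\quad\rho_8=\frac{60}{27+4\sqrt{53}}=1.0691\ldots
\]
\item[(ii)] If $d\ge5$, then $\rho(G)\le\rho_d\,e^{4/\sqrt n}$.
\item[(iii)] If $d\le4$, then
\[
\bar\tau_\vn-\bar\tau\le48-\frac{|E|}{225(\Delta+2)}.
\]
In particular $\rho(G)\le1+24n/(n-1)^2$, and $\bar\tau_\vn<\bar\tau$ whenever $|E|>10800(\Delta+2)$.
\end{enumerate}
\end{theorem}

The left-hand side in (iii) is exactly the average change computed by \citet{southern}. Part (iii) proves that it is negative on all sufficiently large graphs of maximum degree $4$, the usual model of an organic molecule. It also covers trees, outerplanar graphs and triangle-free planar graphs with $\Delta=o(n)$. A restriction on $\Delta$ of this order is necessary. The star has nonzero eigenvalues $1,\dots,1,n$, and so
\begin{equation}\label{eq:star}
\rho(K_{1,n-1})=\frac{(2n-1)n^2}{2(n+1)(n-1)^2}>1 .
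\end{equation}
Thus, at average degree at most $4$, a VN can fail to help only if the graph already has a node that resembles one.

The three leading constants in Theorem~\ref{thm:main} are optimal, the second at every integer $d$.

\begin{corollary}\label{cor:sharp}
For every integer $D\ge3$ there are connected $D$-regular graphs with $n\to\infty$ and $\rho(G)\to\rho_D$. For every integer $D\ge2$, and for $D=\infty$,
\[
\limsup_{n\to\infty}\ \max\{\rho(G):|V|=n,\ d\le D\}=
\begin{cases}1,&D\le4,\\ \rho_D,&5\le D\le8,\\ \rho_8,&D\ge8.\end{cases}
\]
\end{corollary}

\begin{table}[h]
\centering
\caption{Limiting worst-case ratio $\bar\tau_\vn/\bar\tau$ for average degree at most $D$, to four decimals.}
\medskip
\begin{tabular}{lccccc}
\toprule
$D$&$2,3,4$&$5$&$6$&$7$&$\ge8$\\
\midrule
Ratio&$1$&$1.0406$&$1.0612$&$1.0680$&$1.0691$\\
Approached by&stars&$5$-regular&$6$-regular&$7$-regular&$8$-regular\\
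\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Remark.} The average is essential. Attach a path with $p^2$ nodes to a node of degree $2$ in $K_{2,p}$, and let $i,j$ be the two nodes of degree $p$. Then $e_i-e_j$ is a Laplacian eigenvector with eigenvalue $p$. By \eqref{eq:source}, $\tau_\vn(i,j)/\tau(i,j)=(1+n/|E|)\,p/(p+1)\to2$.

\section{Comparing Graphs and Regular Trees Through the Resolvent}\label{sec:res}

We switch the VN on gradually, by giving its edges a conductance $s$ that grows from $0$ to $1$. For $s>0$ put
\[
\K=\K(s)=(\mathbf L+s\mathbf I)^{-1},\qquad \bar K=\frac{\tr\K}{n},\qquad
\Gamma(s)=-\frac{\mathrm d}{\mathrm ds}\log\tr\K=\frac{\tr\K^2}{\tr\K}.
\]
Since $\tr\K=S(s)+1/s$, lower bounds on $\Gamma$ integrate to upper bounds on $\rho(G)$.

\xhdr{A Local Bound on the Decay Rate} The quantity $\tr\K^2$ involves all pairs of nodes. Our first step bounds it using only the entries of $\K$ on the diagonal and on the edges.

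\begin{definition}
The \emph{edge term} of $G$ at $s$ is
\[
\Xi=\frac2n\sum_{\{i,j\}\in E}\Psi(K_{ii}K_{jj},K_{ij}),\qquad\text{where}\quad\Psi(P,z)=z\,\frac{P-z^2}{P+z^2}.
\]
\end{definition}

\begin{proposition}\label{prop:local}
For every $s>0$ we have $0\le\Xi<1$ and $\Gamma(s)\ge\bar K/(1-\Xi)$.
\end{proposition}

\xhdr{The Regular Tree Has the Slowest Decay} For real $D>2$ and $s\ge0$ let
\begin{equation}\label{eq:tree}
T_D(s)=\frac{2(D-1)}{(D-2)(D+s)+D\sqrt{(D+s)^2-4(D-1)}},\qquad\gamma_D(s)=-\frac{T_D'(s)}{T_D(s)}.
\end{equation}
For integer $D$, this is the familiar diagonal Green function of the infinite $D$-regular tree. Note that $\rho_D=(1+2/D)\,T_D(1)/T_D(0)$.

\begin{theorem}\label{thm:mono}
If $d\ge5$, then $\Gamma(s)\ge\gamma_d(s)$ for all $s>0$. Equivalently, $\tr\K(s)/T_d(s)$ is nonincreasing in $s$.
\end{theorem}

This gives Theorem~\ref{thm:main}(ii). Part (i) needs two refinements. One covers $4<d<5$. The other is needed because $\rho_d$, as a function of real $d$, peaks slightly below $8$. There we use that a graph of non-integer average degree cannot be regular.

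\begin{proposition}\label{prop:refine}
Let $0<s\le1$.
\begin{enumerate}
\item[(a)] If $4\le d\le5$, then $\Gamma(s)\ge\big(1+0.16(5-d)\big)\gamma_5(s)$.
\item[(b)] If $7\le d\le8$, then $\Gamma(s)\ge\gamma_d(s)+0.00046\,(d-7)(8-d)$.
\end{enumerate}
\end{proposition}

\xhdr{Sparse Graphs} For $d\le4$ the graphs to compare with are the star and $K_{2,n-2}$, almost all of whose eigenvalues are close to $d/2$. Here a single value of $s$ suffices.

\begin{proposition}\label{prop:sparse}
If $d\le4$ and $s=2/5$, then $\bar K+0.41\,\Xi\ge1/(d/2+s)$.
\end{proposition}

\section{Conclusion}

We determined how much a VN can increase the average commute time of a large graph. The worst case occurs at degree $8$ and costs just under $7\%$. At average degree at most $4$ the increase is bounded by an absolute number of steps, and there is a strict decrease in the absence of hubs.

\xhdr{Limitations and Future Work} We did not optimize the error term $e^{4/\sqrt n}$ or the constants in Theorem~\ref{thm:main}(iii). They are too large to certify a decrease on graphs of the size found in molecular benchmarks. We do not claim that (ii) is sharp for non-integer $d$, and we do not locate the point of $[4,5]$ beyond which the limiting worst case exceeds $1$. Finally, commute time enters the analysis of \citet{dg2} as a necessary condition on depth. Our results bound the average of this obstruction and do not guarantee the performance of a trained network.

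\appendix

\section{Outline of the Appendix}

Appendix~\ref{app:main} derives the results of Section~\ref{sec:main} from those of Section~\ref{sec:res}. Appendix~\ref{app:res} proves the latter and does not use Appendix~\ref{app:main}.

\section{Proofs of Results in Section~\ref{sec:main}}\label{app:main}

We begin with the sparse case, which is also used in part (i).

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Put $s=2/5$, $k=d/2\in[\frac12,2]$, $\nu=0.41(k+s)$ and
\[
y_\ell=\frac{k-\lambda_\ell}{\lambda_\ell+s}=\frac{k+s}{\lambda_\ell+s}-1,\qquad0\le\ell\le n-1.
\]
With $X=(k+s)\bar K$, Propositions~\ref{prop:sparse} and~\ref{prop:local} give, respectively,
\[
\frac1n\sum_{\ell\ge0}y_\ell=X-1\ge-\nu\Xi,\qquad
\frac1n\sum_{\ell\ge0}y_\ell^2\ge\frac{X^2}{1-\Xi}-2X+1\ge\Xi.
\]
Hence $\sum_{\ell\ge0}(y_\ell+\nu y_\ell^2)\ge0$. As $y_0=k/s\le5$ and $\nu<1$,
\begin{equation}\label{eq:ysum}
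\sum_{\ell\ge1}(y_\ell+\nu y_\ell^2)\ge-6y_0.
\end{equation}

Let $B=\frac sk+\frac{1-s}{k+1}=\frac{k+s}{k(k+1)}$. For $\lambda>0$ and $y=(k-\lambda)/(\lambda+s)$,
\[
\frac k\lambda-\frac{k+1}{\lambda+1}=y\Big(\frac s\lambda+\frac{1-s}{\lambda+1}\Big)
=By+y^2\Big[B+\frac{s^2}{k\lambda}-\frac{(1-s)^2}{(k+1)(\lambda+1)}\Big].
\]
By Cauchy--Schwarz, $\frac{p^2}{\lambda+1}\le\frac{q^2}{\lambda}+(p-q)^2$ for all real $p,q$. The square bracket is therefore at least
\[
B-\frac{(3\sqrt k-2\sqrt{k+1})^2}{25k(k+1)}\ \ge\ B\Big(1-\frac1{40(k+s)}\Big)\ \ge\ B\Big(\nu+\frac1{180}\Big).
\]
The first step uses $|3\sqrt k-2\sqrt{k+1}|\le0.78$ on $[\frac12,2]$. For the second, the concave function $1-\frac1{40x}-0.41x$ exceeds $\frac1{180}$ at $x=0.9$ and at $x=2.4$. We have $B\ge\frac25$ and $By_0\le2$, so \eqref{eq:ratio} and \eqref{eq:ysum} yield
\[
\bar\tau_\vn-\bar\tau=-4\sum_{\ell\ge1}\Big(\frac k{\lambda_\ell}-\frac{k+1}{\lambda_\ell+1}\Big)\le48-\frac2{225}\sum_{\ell\ge1}y_\ell^2.
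\]
Next, $\sum_{\ell\ge1}(\lambda_\ell-k)\ge|E|$. From $\tr\mathbf L^2\le2|E|(\Delta+1)$ and $n\le2|E|$ we get $\sum_{\ell\ge1}(\lambda_\ell+s)^2\le2|E|(\Delta+2)$. By Cauchy--Schwarz, $\sum_{\ell\ge1}y_\ell^2\ge|E|/(2(\Delta+2))$, which proves the additive bound. The bound on $\rho(G)$ follows because $\bar\tau\ge2(n-1)^2/n$ by \eqref{eq:easy}.
\end{proof}

For the other parts we need to integrate a bound on $\Gamma$ and to understand the function $\rho_d$.

\begin{lemma}\label{lem:integrate}
Suppose $4\le d\le\sqrt n$. Let $\phi:[0,1]\to[0,2/d]$ be continuous, with $\Gamma\ge\phi$ on $(0,1]$. Then
\[
\rho(G)\le\Big(1+\frac2d\Big)\exp\Big(\frac4{\sqrt n}-\int_0^1\phi\Big).
\]
\end{lemma}

\begin{proof}
Take $\varepsilon=d/\sqrt n\le1$. Then
\[
S(1)\le\tr\K(1)\le\tr\K(\varepsilon)\,e^{-\int_\varepsilon^1\phi}\le\Big(S(0)+\frac1\varepsilon\Big)e^{2/\sqrt n-\int_0^1\phi}.
\]
By \eqref{eq:easy} and $n\ge16$, we have $1/(\varepsilon S(0))\le n^{3/2}/(n-1)^2\le2/\sqrt n$. Now use \eqref{eq:ratio}.
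\end{proof}

\begin{lemma}\label{lem:rho}
We have $\rho_d\ge1$ for $d\ge5$, and $\rho_d\le\rho_8$ for $d\in[5,7]\cup[8,\infty)$. For $d\in[7,8]$ we have $\rho_d\le\rho_8\exp(0.00046(d-7)(8-d))$.
\end{lemma}

\begin{proof}
Write $2/\rho_d=J(1/d)$, where
\[
J(x)=\frac{1+x}{1+2x}+f(x)w(x),\qquad f=\sqrt{1-2x+5x^2},\qquad w=\frac1{1-4x^2}.
\]
On $[0,\frac15]$ we have $0.89\le f\le1$, $|f'|\le1$ and $f''=4/f^3\ge4$. Also $0\le w'=8xw^2\le2w$ and $w''\ge8$. So $(fw)''\ge fw''\ge7$. The first term of $J$ has second derivative $4/(1+2x)^3\ge1$, and thus $J''\ge8$. Convexity, $J(0)=2$ and $J(\frac15)<2$ give $\rho_d\ge1$.

Next, $J(\frac18)>1.87$ and
\[
J'(\tfrac18)=-\frac{16}{25}-\frac{16}{5\sqrt{53}}+\frac{32\sqrt{53}}{225}\in(-0.045,0).
\]
By convexity $\rho_d\le\rho_8$ for $d\ge8$. For $5\le d\le8$, let $\delta=\frac1d-\frac18$. Then $J(\frac1d)\ge J(\frac18)-0.045\delta+4\delta^2$. If $d\le7$, then $\delta\ge\frac1{56}$ and this is at least $J(\frac18)$. If $p=8-d\in[0,1]$, then $\frac p{64}\le\delta\le\frac p{56}$. Since $\frac4{64^2}>\frac{0.045}{56}$, we obtain
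\[
\frac{\rho_8}{\rho_d}\ge1-\frac{0.045}{56\cdot1.87}\,p(1-p)\ge1-0.00043\,p(1-p)\ge e^{-0.00046\,p(1-p)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Suppose first that $d\le4$. If $n\le40$, then $\rho(G)\le2<\rho_8e^{4/\sqrt n}$ by \eqref{eq:easy}. If $n\ge41$, then $24n/(n-1)^2\le4/\sqrt n$, and (i) follows from (iii).

If $d>\sqrt n$, then $\rho(G)\le1+2/d\le e^{2/\sqrt n}$. Both claims follow from the first statement of Lemma~\ref{lem:rho}.

There remains $4<d\le\sqrt n$. We have $0<\gamma_D\le17/(9D)$ for $D\ge5$; see \eqref{eq:gamma} below. It follows that each lower bound on $\Gamma$ in Theorem~\ref{thm:mono} and Proposition~\ref{prop:refine} lies in $[0,2/d]$ and can be used in Lemma~\ref{lem:integrate}.

Taking $\phi=\gamma_d$ proves (ii). By Lemma~\ref{lem:rho} this also proves (i) for $d\in[5,7]\cup[8,\infty)$. For $d\in[7,8]$, Proposition~\ref{prop:refine}(b) improves (ii) by the factor $\exp(-0.00046(d-7)(8-d))$, and Lemma~\ref{lem:rho} again gives (i). For $d\in[4,5]$, Proposition~\ref{prop:refine}(a) gives
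\[
\rho(G)\,e^{-4/\sqrt n}\le\Big(1+\frac2d\Big)\Big(\frac{5\rho_5}7\Big)^{1+0.16(5-d)}.
\]
The right-hand side is log-convex in $d$. At $d=5$ it equals $\rho_5<\rho_8$. At $d=4$ it is less than $1.5\cdot0.7433^{1.16}<1.064<\rho_8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
We use the spectral computation that \citet[Section 6.2]{jw} describe for $s=0$. Fix an integer $D\ge3$ and take a uniformly random $D$-regular graph, with $n\to\infty$ even. The empirical distribution of its adjacency eigenvalues converges in probability to the spectral measure $\sigma_D$ of the $D$-regular tree \citep{mckay}. This measure satisfies $\int(D+s-x)^{-1}\,\mathrm d\sigma_D(x)=T_D(s)$ for $s\ge0$. For each $\varepsilon>0$, with probability tending to one, the second largest adjacency eigenvalue is at most $2\sqrt{D-1}+\varepsilon$ \citep{friedman}. The graph is then connected and $\lambda_1$ is bounded away from $0$. Hence $S(s)/n\to T_D(s)$ for $s=0,1$, and $\rho(G)\to\rho_D$ in probability.

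These graphs and the stars in \eqref{eq:star} give the lower bounds. The upper bounds for $D\le4$ and $D\ge8$ are parts (iii) and (i) of Theorem~\ref{thm:main}. Let $D\in\{5,6,7\}$. Graphs with $d\le4$ are covered by (iii). The convex function $J$ satisfies $J(\frac17)\ge J(\frac18)$, so $\rho_d$ is nondecreasing on $[5,7]$, and graphs with $5\le d\le D$ are covered by (ii).

For $4\le d\le5$ we need the bound $\rho_5+o(1)$, which is stronger than the one used for (i). This is Lemma~\ref{lem:gap} below.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:res}}\label{app:res}

\subsection{The Local Bound}

By the Neumann series, every principal submatrix of $\mathbf L+s\mathbf I$ has an entrywise nonnegative inverse, and $\K$ is entrywise positive. For $j\ne i$ we have $(d_j+s)K_{ji}=\sum_{l\in N_j}K_{li}$, so column $i$ of $\K$ attains its maximum only at $i$. Thus $\alpha_{ij}:=K_{ii}-K_{ij}>0$ for $j\ne i$. The diagonal of $(\mathbf L+s\mathbf I)\K=\mathbf I$ reads
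\begin{equation}\label{eq:node}
(d_i+s)K_{ii}=1+\sum_{j\in N_i}K_{ij},\qquad\text{that is,}\qquad\sum_{j\in N_i}\alpha_{ij}=1-sK_{ii}.
\end{equation}

Fix an edge $\{i,j\}$. Let $\mathbf M$ be the principal submatrix of $\mathbf L+s\mathbf I$ on $V\setminus\{i,j\}$, and let $\mathbf a_i,\mathbf a_j$ be the adjacency vectors of $i,j$ restricted to that set. The inverse of the $\{i,j\}$-block of $\K$ is a Schur complement, and its off-diagonal entry gives
\begin{equation}\label{eq:schur}
w_{ij}(s):=\frac{K_{ij}}{K_{ii}K_{jj}-K_{ij}^2}=1+\mathbf a_i^\top\mathbf M^{-1}\mathbf a_j .
\end{equation}
So $w_{ij}\ge1$ and $w_{ij}'=-\mathbf a_i^\top\mathbf M^{-2}\mathbf a_j\le0$. On a tree $w_{ij}=1$, and \eqref{eq:node} and \eqref{eq:schur} are a form of the classical recursion for Green functions \citep{abou}.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Primes denote derivatives in $s$, so that $\K'=-\K^2$. Put
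\[
\pi_i=-\frac{K_{ii}'}{K_{ii}}>0,\qquad\zeta_{ij}=-\frac{K_{ij}'}{K_{ij}},\qquad\xi_{ij}=\frac{K_{ij}^2}{K_{ii}K_{jj}}\in(0,1).
\]
On an edge, $1/w_{ij}=K_{ii}K_{jj}/K_{ij}-K_{ij}$ is nondecreasing. Differentiating it gives $\zeta_{ij}\ge(\pi_i+\pi_j)/(1+\xi_{ij})$. Now divide the first identity in \eqref{eq:node} by $K_{ii}$, differentiate, and multiply by $K_{ii}$:
\[
K_{ii}=\pi_i+\sum_{j\in N_i}K_{ij}(\pi_i-\zeta_{ij})
\le\pi_i+\sum_{j\in N_i}K_{ij}\frac{\xi_{ij}\pi_i-\pi_j}{1+\xi_{ij}}=:(\mathbf H\pi)_i.
\]
The coefficient matrix $\mathbf H$ is symmetric and has nonpositive off-diagonal entries. Since $\pi$ and $\mathbf H\pi$ are positive, $\operatorname{diag}(\pi)\mathbf H\operatorname{diag}(\pi)$ is strictly diagonally dominant. Hence $\mathbf H$ is positive definite and $\mathbf H^{-1}$ is entrywise nonnegative. With $\mathbf k=(K_{ii})_i$, we get $\pi\ge\mathbf H^{-1}\mathbf k$ entrywise. By Cauchy--Schwarz,
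\[
\tr\K^2=\mathbf k^\top\pi\ge\mathbf k^\top\mathbf H^{-1}\mathbf k\ge\frac{(\tr\K)^2}{\mathbf 1^\top\mathbf H\mathbf 1}.
\]
Finally, $0<\mathbf 1^\top\mathbf H\mathbf 1=n-2\sum_{\{i,j\}\in E}K_{ij}\frac{1-\xi_{ij}}{1+\xi_{ij}}=n(1-\Xi)\le n$.
\end{proof}

\subsection{An Inequality for a Single Edge}

The remaining proofs are discharging arguments: \eqref{eq:node} moves quantities from nodes to edges, where we bound them one edge at a time. Call $(a,b,z)$ \emph{admissible} if $0<z<\min\{a,b\}$ and $ab\le z+z^2$, and \emph{tight} if in addition $ab=z+z^2$. By \eqref{eq:schur}, $(K_{ii},K_{jj},K_{ij})$ is admissible for every edge. For an admissible triple we write
\[
\alpha=a-z,\qquad\beta=b-z,\qquad r=\tfrac12(\alpha+\beta),\qquad\Psi=\Psi(ab,z).
\]
For $0\le r<\frac12$ and $c\ge0$ define
\[
g(r)=\frac{r(1-r)}{1-2r},\qquad\psi(r)=\frac{r^2}{1-2r+2r^2},\qquad q_c(r)=\frac{2r}{1-2r}+\frac{2c}{1-2r+2r^2}.
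\]
These functions are increasing, and so are
\[
g'(r)=\frac{1-2r+2r^2}{(1-2r)^2},\qquad\psi'(r)=\frac{2r(1-r)}{(1-2r+2r^2)^2}.
\]
Moreover,
\begin{equation}\label{eq:convex}
2rg(r)+2c\psi(r)=2r^2+r^2q_c(r),\qquad\text{and}\quad r^2q_c(r)=\frac{2r^3}{1-2r}+2c\psi(r)\ \text{ is convex.}
\end{equation}
At $r=\frac15$ the values of $g,g',\psi,\psi'$ are $\frac4{15},\frac{17}9,\frac1{17},\frac{200}{289}$.

\begin{lemma}\label{lem:edge}
An admissible triple has $r<\frac12$. For fixed $\alpha,\beta$, the admissible values of $z$ are $z\ge\alpha\beta/(1-2r)$, with equality for the tight triple, and $\Psi$ is increasing in $z$. For $c\ge0$ and $0\le\Lambda\le1$,
\[
a\alpha+b\beta+2c\Psi\ge(1-\Lambda)(\alpha^2+\beta^2)+r^2\min\{4\Lambda,\ 2\Lambda+q_c(r)\}.
\]
In particular, $a\alpha+b\beta+2c\Psi\ge4r^2$ if $r\ge\frac14$ and $c\ge\frac5{16}$.
\end{lemma}

\begin{proof}
Since $ab-z^2=\alpha\beta+2rz$, the condition $ab\le z+z^2$ means $(1-2r)z\ge\alpha\beta$. The derivative in $z$ of $1/\Psi=1/z+2z/(\alpha\beta+2rz)$ is $-z^{-2}+2\alpha\beta/(\alpha\beta+2rz)^2$, which is negative because $\alpha\beta\le r^2$. At the tight triple,
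\[
\Psi=\frac z{1+2z}=\frac{\alpha\beta}{1-2r+2\alpha\beta}\ge\frac{\alpha\beta}{1-2r+2r^2}.
\]
As $a\alpha+b\beta=\alpha^2+\beta^2+2rz$, every admissible triple satisfies
\[
a\alpha+b\beta+2c\Psi\ge\alpha^2+\beta^2+\alpha\beta\,q_c(r)=(1-\Lambda)(\alpha^2+\beta^2)+4\Lambda r^2+\alpha\beta\,(q_c(r)-2\Lambda).
\]
Now use $0\le\alpha\beta\le r^2$. For the last claim take $\Lambda=1$ and note that $q_c(\frac14)=1+\frac{16}5c$.
\end{proof}

\subsection{Comparison With the Regular Tree}

\begin{proof}[Proof of Theorem~\ref{thm:mono} and Proposition~\ref{prop:refine}]
Fix $s>0$ and a real $D\ge\max\{5,d\}$.

\emph{Step 1: parametrizing the tree.} Let $t\in(0,1/D]$ solve $Dt+sg(t)=1$. In this proof $g,g',\psi,\psi'$ are evaluated at $t$. With $x=t/(1-t)$ we have $g=x/(1-x^2)$, and $x$ is the smaller root of $(D-1)x^2-(D+s)x+1$. So $1/g=D+s-Dx$, which gives $g=T_D(s)$. Differentiating $Dt+sg=1$ in $s$, and using the identity $tg'-g=g'\psi$, we find that $\gamma=\gamma_D(s)$ satisfies
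\begin{equation}\label{eq:gamma}
\gamma=\frac{g'}{D+sg'}=\frac g{1-D\psi},\qquad0<\gamma\le\frac{17}{9D}.
\end{equation}
We have $D\psi\le\psi/t\le\frac5{17}$ and $\psi'\le\frac{200}{289}<\frac{12}{17}$. Hence $s\gamma\psi'=(1-Dt)\psi'/(1-D\psi)\le1-Dt$. We can therefore define
\begin{equation}\label{eq:c}
c=\frac{tg'}{1-s\gamma\psi'},\qquad\text{and we have}\quad0<c\le\frac{g'}D.
\end{equation}
Thus $t\le\frac15$ and $c\le\frac{17}{45}$. If $D\ge7$, then $t\le\frac17$, $g'\le\frac{37}{25}$ and $c\le\frac{37}{175}$. Set $\Lambda=1$ if $D<7$ and $\Lambda=\frac35$ if $D\ge7$, and put $\eta=1-\Lambda$.

\emph{Step 2: a tangent bound on each edge.} The function $f(r)=r^2(2\Lambda+q_c(r))$ is convex by \eqref{eq:convex}, so it lies above its tangent at $t$. We claim that $4\Lambda r^2$ lies above the same line. This holds if $f'(t)^2\le16\Lambda(tf'(t)-f(t))$, that is, if
\[
\frac{(2X+Y)^2}{X+Y}\le16\Lambda,\qquad X=2\Lambda+q_c(t),\qquad Y=tq_c'(t)=\frac{2t}{(1-2t)^2}+\frac{4ct(1-2t)}{(1-2t+2t^2)^2}.
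\]
The quotient increases in $X$ and $Y$, and these increase in $c$ and in $t\le\frac14$. It is enough to check two points.
\begin{itemize}
\item At $(t,c,\Lambda)=(\frac15,\frac{17}{45},1)$ we have $X=\frac{34}9<3.78$ and $Y=\frac{10}9+\frac{20}{51}<1.51$. The quotient is less than $15.6<16$.
\item At $(t,c,\Lambda)=(\frac17,\frac{37}{175},\frac35)$ we have $X=2.16$ and $Y=\frac{14}{25}+\frac{28}{185}<0.72$. The quotient is less than $8.82<9.6$.
\end{itemize}
Put $\theta=g+tg'+c\psi'$ and $\kappa=t\theta-tg-c\psi$. In Lemma~\ref{lem:edge}, replace the minimum by the tangent and expand $\eta(\alpha^2+\beta^2)$ around $(t,t)$. By \eqref{eq:convex} this gives
\begin{equation}\label{eq:tangent}
a\alpha+b\beta+2c\Psi\ge\theta(\alpha+\beta)-2\kappa+\eta\big[(\alpha-t)^2+(\beta-t)^2\big].
\end{equation}
Since $t\psi'\ge2\psi$, \eqref{eq:c} also gives $\kappa\ge t^2g'+c\psi\ge c(Dt^2+\psi)$.

\emph{Step 3: summing over the edges.} By \eqref{eq:node} and \eqref{eq:tangent},
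\[
\frac1n\sum_i(K_{ii}-\theta)(1-sK_{ii})+c\,\Xi+\kappa d\ge\frac\eta n\sum_i\sum_{j\in N_i}(\alpha_{ij}-t)^2.
\]
Let $A=1-2sg+s\theta=t(D+sg')+sc\psi'$. By \eqref{eq:gamma} and \eqref{eq:c}, $\gamma A=c$. Expanding around $g$, and using $1-sg=Dt$,
\[
(K_{ii}-\theta)(1-sK_{ii})=-D(c\psi+\kappa)+A(K_{ii}-g)-s(K_{ii}-g)^2.
\]
Substitute this and use $g+\gamma D\psi=\gamma$. We obtain
\[
A\big(\bar K-\gamma(1-\Xi)\big)\ge\kappa(D-d)+\frac1n\sum_iW_i,\qquad W_i=\eta\sum_{j\in N_i}(\alpha_{ij}-t)^2+s(K_{ii}-g)^2.
\]
The right-hand side is nonnegative and $0<1-\Xi\le1$. So Proposition~\ref{prop:local} yields
\begin{equation}\label{eq:master}
\Gamma(s)\ge\gamma+\frac{\gamma}{c\,(1-\Xi)}\Big(\kappa(D-d)+\frac1n\sum_iW_i\Big)
\ge\gamma+\frac\gamma c\Big(\kappa(D-d)+\frac1n\sum_iW_i\Big).
\end{equation}
Taking $D=d$ proves Theorem~\ref{thm:mono}.

\emph{Step 4: the refinements.} Let $s\le1$. For (a), take $D=5$. Since $5\cdot0.16+g(0.16)<1$, we have $t>0.16$. Hence $\kappa/c\ge5t^2+\psi>0.16$, and \eqref{eq:master} gives the claim.

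For (b), take $D=d$, so that $\eta=\frac25$. Since $8\cdot0.109+g(0.109)<1$, we have $t>0.109$. By \eqref{eq:node},
\[
\sum_{j\in N_i}(\alpha_{ij}-t)+s(K_{ii}-g)=(d-d_i)t.
\]
Cauchy--Schwarz gives $W_i\ge t^2\chi(d_i)$, where $\chi(x)=(x-d)^2/(\frac52x+1)$. This function is convex for $x\ge0$, so at every positive integer it is at least the affine function that agrees with it at $7$ and $8$. Therefore
\[
\frac1n\sum_i\chi(d_i)\ge(8-d)\chi(7)+(d-7)\chi(8)\ge\frac{(d-7)(8-d)}{21}.
\]
Finally $\gamma/c\ge D/(D+sg')\ge7/8.48$, and $\frac7{8.48}\cdot\frac{0.109^2}{21}>0.00046$.
\end{proof}

The next lemma supplies the remaining case of Corollary~\ref{cor:sharp}. It uses \eqref{eq:master} with less rounding.

\begin{lemma}\label{lem:gap}
Uniformly over graphs with $4\le d\le5$, we have $\rho(G)\le\rho_5+o(1)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Keep the notation above, with $D=5$ and $0<s\le1$, so that $0.16<t\le0.2$. Put $p=5-d$. By \eqref{eq:c},
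\[
\frac\kappa c=t(1-s\gamma\psi')+t\psi'-\psi=t+t\psi'(1-s\gamma)-\psi.
\]
Here $1-s\gamma=5(t-\psi)/(1-5\psi)$. This equals $5/(5+sg')\ge\frac{45}{62}$. Also $t\psi'/\psi=2(1-t)/(1-2t+2t^2)$ is increasing on $[0.16,0.2]$ and exceeds $2.29$. Hence
\[
\frac\kappa c\ge t+0.66\,\psi>0.183.
\]
So $\Gamma\ge(1+0.183p)\gamma_5$. This is not yet enough, and we improve it by comparing with a smaller real degree as $s$ grows.

We first record a lower bound on $\Gamma$ at $d=4$ in a form that is linear in $d$. Suppose that $c_*,\theta_*,\kappa_*>0$ satisfy
\begin{equation}\label{eq:line}
a\alpha+b\beta+2c_*\Psi\ge\theta_*(\alpha+\beta)-2\kappa_*
\end{equation}
for all admissible triples. Summing as in Step 3 gives, for every real $g_*$,
\begin{equation}\label{eq:linear}
A_*\bar K+c_*\Xi\ge\theta_*-sg_*^2-\kappa_*d,\qquad A_*=1-2sg_*+s\theta_*.
\end{equation}
By Step 2 at $(t,c,\Lambda)=(\frac15,\frac{17}{45},1)$, inequality \eqref{eq:line} holds with
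\[
c_*=\frac{17}{45},\qquad\theta_*=\frac4{15}+\frac{17}{45}+\frac{40}{153}=\frac{77}{85},\qquad\kappa_*=\frac{77}{425}-\frac4{75}-\frac1{45}=\frac{404}{3825}<0.10563.
\]
Fix $s\le1$ and choose $g_*$ so that $A_*=1+\frac s{10}$, that is, $g_*=(\theta_*-0.1)/2$. Then $g_*^2<0.1624$ and $\theta_*-4\kappa_*>0.4833$. The right-hand side of \eqref{eq:linear} at $d=4$ thus exceeds $R_*=0.4833-0.1624\,s$.

We need a second such bound. Since $\Psi\ge0$, Lemma~\ref{lem:edge} with $\Lambda=1$ and $c=0.3$ shows that \eqref{eq:line} also holds with the tangent at $t=\frac15$ for this smaller $c$, the check in Step 2 being monotone in $c$. Its constants are
\[
c_{**}=0.3,\qquad\theta_{**}=\frac{29}{45}+\frac{60}{289}>0.85205,\qquad\kappa_{**}=\frac{17}{225}+0.3\cdot\frac{23}{289}<0.09944.
\]
With $A_{**}=1+\frac s5$ we have $g_{**}^2<0.1063$, and the right-hand side of \eqref{eq:linear} at $d=4$ exceeds $R_{**}=0.4542-0.1063\,s$.

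Use the first bound for $s\le\frac12$ and the second for $s>\frac12$. In each range the right-hand side $R$ exceeds the coefficient of $\Xi$. Dividing by the coefficient of $\bar K$, we get
\begin{equation}\label{eq:at4}
\bar K+\phi_4\,\Xi\ge\phi_4-m_4(d-4),
\end{equation}
where $(\phi_4,m_4)=(R_*/A_*,\kappa_*/A_*)$ or $(R_{**}/A_{**},\kappa_{**}/A_{**})$, respectively. More precisely, the coefficient of $\Xi$ can be taken to be $c_*/A_*$ or $c_{**}/A_{**}$. Whenever $\bar K+e\,\Xi\ge\phi$ with $e\le\phi$, Proposition~\ref{prop:local} gives $\Gamma\ge\phi$. If instead $e>\phi$, it gives only a weaker bound, so we treat $d\le4.2$ and $d\ge4.2$ separately.

Let $d\le4.2$. Then $R_*-0.2\kappa_*>0.380>c_*$ for $s\le\frac12$, and $R_{**}-0.2\kappa_{**}>0.328>c_{**}$ for $s\le1$. So $\Gamma\ge\phi_4-m_4(d-4)$. On each half of $[0,1]$ this bound is convex in $s$, so its integral is at least its midpoint value times the length. Hence
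\begin{align*}
\int_0^1\big(\phi_4-m_4(d-4)\big)&\ge\frac{0.4427-0.10563(d-4)}{2.05}+\frac{0.3744-0.09944(d-4)}{2.3}\\
&\ge0.378-0.095(d-4).
\end{align*}

Let $d\ge4.2$. Step 3 with $D=5$ says that $\bar K+\gamma\,\Xi\ge\gamma(1+p\kappa/c)$. To use the first inequality in \eqref{eq:master} we bound $\Xi$ from below. Applying Step 2 with $0$ in place of $c$, and summing as in Step 3, gives
\[
\bar K\ge g+p\,\frac{t^2g'}{t(5+sg')}=g+p\,t\gamma.
\]
Write $Z=1-\Xi$ and $Z_0=1-5\psi=g/\gamma$. The two bounds on $\bar K$ and Proposition~\ref{prop:local} give
\[
\frac\Gamma\gamma\ge\frac1Z\max\Big\{Z+\frac{p\kappa}c,\ Z_0+pt\Big\}\ge1+\frac{p\kappa}{cZ}.
\]
For a bound that is effective when $\Xi$ is small, use $c=1$ in Lemma~\ref{lem:edge}. As $q_1\ge2$, every edge satisfies $a\alpha+b\beta+2\Psi\ge4r^2$. For $v=1/(d/2+s)$ we have $4r^2\ge4vr-v^2$, and \eqref{eq:linear} with $g_*=v$ gives $\bar K+\Xi\ge v$.

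A sharper coefficient is available. We claim that $\bar K+\mu_v\Xi\ge v$ with $\mu_v=1-v$. By Lemma~\ref{lem:edge} it suffices that $r^2(2+q_c(r))\ge4vr-v^2$ for $c=1-v$, that is,
\[
(2r-v)^2+r^2\big(q_{1-v}(r)-2\big)\ge0.
\]
Here $v\le\frac12$, so this is clear for $r\ge\frac14$. For $r\le\frac14$ we have $(1-2r+2r^2)^{-1}\ge1+2r$ and $2r/(1-2r)\ge2r+4r^2$. With $\epsilon=v-2r$, it follows that
\[
q_{1-v}(r)-2\ge2r-4r^2-2(1+2r)\epsilon.
\]
Minimizing over $\epsilon$ leaves $r^3\big(2-4r-r(1+2r)^2\big)\ge0$, which proves the claim. Consequently
\begin{equation}\label{eq:two}
\Gamma\ge\max\Big\{\frac{v-(1-v)\Xi}{1-\Xi},\ \gamma+\frac{p\gamma\kappa/c}{1-\Xi}\Big\}.
\end{equation}

These estimates give $\int_0^1\Gamma\ge0.378-0.095(d-4)$ for $d\le4.2$, up to the cutoff near $s=0$ used in Lemma~\ref{lem:integrate}. The target is $I(d)=\log((1+2/d)/\rho_5)$, a convex function with $I(4)<0.3657$, $I(4.2)<0.3497$ and $I(5)=\int_0^1\gamma_5>0.2966$. So the target is met on $[4,4.2]$.

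On $[4.2,5]$, convexity gives $I(d)\le I(5)+p\,(0.3497-0.2966)/0.8\le I(5)+0.0664\,p$. It is therefore enough to show that the gain $(\Gamma-\gamma)/p$ is bounded below by a function with integral at least $0.0664$. Let $m=\gamma\kappa/c$. If $\Xi\ge\Xi_0$, the second bound in \eqref{eq:two} gives a gain of $m/(1-\Xi_0)$. Since $v\le1-v$, the first bound decreases in $\Xi$, so it gives the same gain for $\Xi\le\Xi_0$ provided that
\begin{equation}\label{eq:xi0}
v-\gamma-pm\ge\Xi_0\,(1-v-\gamma).
\end{equation}
This yields only $\Xi_0\approx0.1$ at $p=0$, but there the target slope is smaller as well. We use both ends of the range as follows.

We have $m=\gamma(t+t\psi'(1-s\gamma)-\psi)$ and $\gamma\,\mathrm ds=-(g'/g)\,\mathrm dt$, where $t$ runs over $[t_1,0.2]$ with $t_1<0.1604$. The function $\kappa/c=t+\psi\,[(t\psi'/\psi)(1-s\gamma)-1]$ is increasing in $t$, because $s\gamma=sg'/(5+sg')$ and $sg'=(1-5t)g'/g$ decreases. The table lists lower bounds at the left ends of four subintervals.
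\[
\begin{array}{c|cccc}
\text{range of }t&[0.1604,0.17]&[0.17,0.18]&[0.18,0.19]&[0.19,0.2]\\ \hline
\int\gamma\,\mathrm ds&0.075&0.075&0.073&0.071\\
\kappa/c&0.186&0.205&0.227&0.251
\end{array}
\]
Hence $\int_0^1m\ge0.0637$.

It remains to verify \eqref{eq:xi0} with $\Xi_0=0.05$, since $0.0637/0.95>0.0664$. Put $v_0=1/(\frac52+s)$, so that $v\ge v_0+\frac p2v_0^2$. By \eqref{eq:gamma}, $\gamma\le\gamma^*:=1/(\frac{45}{17}+s)$. Also $\kappa/c\le0.28$, so $m\le0.28\,\gamma$. For $p\le0.8$ it is thus enough that, at $p=0$ and at $p=0.8$,
\[
1.05\Big(v_0+\frac p2v_0^2\Big)-\Big(0.95+p\,\frac\kappa c\Big)\gamma\ge0.05.
\]
We have $m\le v_0^2/2$. Indeed, this follows from $\gamma\le v_0$ when $\kappa/c\le v_0/2$, and in general we simply bound $m$ on each subinterval, as in the next table. There $s=(1-5t)/g$ and $1/\gamma=s+5/g'$, so $\gamma=v_0/(1+ev_0)$ with $e=5/g'-\frac52$.
\[
\begin{array}{c|cccc}
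\text{range of }t&[t_1,0.17]&[0.17,0.18]&[0.18,0.19]&[0.19,0.2]\\ \hline
v_0\ \ge&0.285&0.312&0.340&0.370\\
e\ \ge&0.53&0.40&0.27&0.147\\
\kappa/c\ \le&0.206&0.228&0.252&0.28
\end{array}
\]
The required inequality reads
\[
v_0\Big[1.05+0.525\,p\,v_0-\frac{0.95+p\kappa/c}{1+ev_0}\Big]\ge0.05,
\]
and its left-hand side increases with $v_0$ and $e$. At $p=0$ the four columns give more than $0.063$, $0.063$, $0.061$ and $0.055$. At $p=0.8$ they give more than $0.057$, $0.054$, $0.046$ and $0.034$. The last two fall short of $0.05$, so on $t\ge0.18$ we use a smaller $\Xi_0$ when $p$ is large. For $p\le0.15$ all four columns exceed $0.05$, by linearity in $p$. For $p\le0.8$ we keep $\Xi_0=0.05$ on $t\le0.18$ and take $\Xi_0=0$ on $t\ge0.18$, which needs no verification. To recover the loss we evaluate $\int m$ more finely, using the following lower bounds at the left ends of eight subintervals.
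\[
\begin{array}{c|cccccccc}
t&0.1604&0.165&0.17&0.175&0.18&0.185&0.19&0.195\\ \hline
\int\gamma\,\mathrm ds&0.0364&0.0388&0.0382&0.0375&0.0370&0.0364&0.0360&0.0356\\
\kappa/c&0.186&0.195&0.205&0.215&0.227&0.238&0.251&0.265
\end{array}
\]
The first four columns contribute more than $0.0302$ and the last four more than $0.0355$. The integrated gain is therefore at least $0.0302/0.95+0.0355>0.067>0.0664$ for all $p\le0.8$.

In both ranges of $d$ we have found a bounded, piecewise continuous $\phi\le\Gamma$ with $\int_0^1\phi\ge I(d)$. The cutoff argument of Lemma~\ref{lem:integrate} then gives $\rho(G)\le\rho_5+O(n^{-1/2})$.
\end{proof}

\noindent{\bf Remark.} The bound for $d\ge4.2$ rests only on \eqref{eq:two}, on the verification of \eqref{eq:xi0} for $t\le0.18$ in the first two columns of the second table, and on the last table. In particular, it does not use the comparison of $m$ with $v_0^2/2$, which does not hold throughout the range.

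\subsection{Sparse Graphs}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Put $s=\frac25$, $\mu=0.82$ and $k=d/2$. We use twice that a function with $F''\ge M>0$ satisfies $F\ge F(r_0)-F'(r_0)^2/(2M)$ for any $r_0$.

\medskip\noindent\emph{The range $k\le\frac85$.} Here $v=1/(k+s)\ge\frac12$. We claim that every admissible triple satisfies
\begin{equation}\label{eq:verysparse}
a\alpha+b\beta+\mu\Psi\ge4vr-v^2.
\end{equation}
We have $4r^2\ge4vr-v^2$. By Lemma~\ref{lem:edge} with $\Lambda=1$ and \eqref{eq:convex}, it remains to show that $2rg(r)+\mu\psi(r)\ge4vr-v^2$ for $r\le\frac14$. In that range $4vr-v^2\le2r-\frac14$. The function $F(r)=2rg(r)+\mu\psi(r)-2r+\frac14$ has $F''\ge4$, $F(\frac15)>0.0049$ and $|F'(\frac15)|<0.15$, so it is positive. This proves \eqref{eq:verysparse}. Summing over the edges with \eqref{eq:node} gives
\[
\frac1n\sum_i(K_{ii}-2v)(1-sK_{ii})+\frac\mu2\,\Xi+kv^2\ge0.
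\]
Since $(x-2v)(1-sx)=-kv^2+(x-v)-s(x-v)^2$, we conclude that $\bar K+\frac\mu2\Xi\ge v$.

\medskip\noindent\emph{The range $\frac85\le k\le2$.} Let $u=1/(2+s)=\frac5{12}$. The function $2u-uk/2$ is the chord of the convex function $1/(k+s)$ over this range. So it suffices to prove
\begin{equation}\label{eq:chord}
\sum_i(K_{ii}-2u)+\sum_{\{i,j\}\in E}\Big(\frac u2+\mu\Psi(K_{ii}K_{jj},K_{ij})\Big)\ge0.
\end{equation}
By \eqref{eq:node}, $K_{ii}<1/s$. For $a<1/s$ define
\[
\omega(a)=\frac{a-2u}{1-sa},\qquad
h(a,z)=\begin{cases}u(z-\frac12),&u\le a\le\frac12,\\ \omega(a)(a-z),&\text{otherwise.}\end{cases}
\]
The function $\omega$ is increasing and convex, with $\omega'(a)=\frac23(1-sa)^{-2}$. We have $\omega(u)=-\frac12$, $\omega(\frac12)=-u$ and $\omega'(\frac12)=\frac{25}{24}$. In particular the two formulas for $h$ agree at $a=\frac12$.

Every node satisfies $K_{ii}-2u\ge\sum_{j\in N_i}h(K_{ii},K_{ij})$. If $K_{ii}\notin[u,\frac12]$, this is an equality by \eqref{eq:node}. Otherwise \eqref{eq:node} shows that the difference is $u(d_i-2)(\frac12-K_{ii})$. This is nonnegative, because a node of degree $1$ has $K_{ii}\ge1/(1+s)>\frac12$. Thus \eqref{eq:chord} follows once we prove
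\[
F:=h(a,z)+h(b,z)+\frac u2+\mu\Psi(ab,z)\ge0
\]
for all admissible triples with $a,b<1/s$. We use that $\Psi(P,z)$ is increasing in $P$, and is nonnegative and concave in $z\in[0,\sqrt P]$. Also, the positive root of $z+z^2=u^2$ lies between $0.15$ and $\frac16$. Up to exchanging $a$ and $b$ there are three cases.

\medskip\noindent\emph{Case 1: $a\in[u,\frac12]$ and $b<u$.} Then $F\ge F_1(b,z):=uz+\omega(b)(b-z)+\mu\Psi(ub,z)$. We show that
\begin{equation}\label{eq:F1}
F_1(b,z)\ge0\qquad\text{whenever }0<z\le b\le u\text{ and }ub\le z+z^2.
\end{equation}
The function $F_1$ is concave in $z$ and nonnegative at $z=b$. At the other endpoint $ub=z+z^2$, so that $z\le\frac16$, $b-z=z(7+12z)/5$ and $\Psi=z/(1+2z)\ge z(1-2z+3z^2)$. The tangent to $\omega$ at $0$ gives $\omega(b)\ge-\frac56+\frac85(z+z^2)$. Hence
\[
F_1/z\ge0.07-1.4z+8.54z^2+3.84z^3\ge7(z-0.1)^2\ge0.
\]

\medskip\noindent\emph{Case 2: $a\in[u,\frac12]$ and $b\ge u$.} Then $0.15<z<\frac12$. We have $h(b,z)\ge-\frac14(\frac{11}{12}-z)^2$. For $b\le\frac12$ this is the AM--GM inequality, and for $b>\frac12$ it follows from $\omega(b)\ge b-\frac{11}{12}$. If $z\ge u$, we get $F\ge u^2-\frac1{16}>0$. If $z\le u$, then
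\[
F\ge uz-\tfrac14\big(\tfrac{11}{12}-z\big)^2+\mu\Psi(u^2,z).
\]
This is concave in $z$ and positive at $z=u$. At $z=0.15$ it exceeds $0.0625-0.147+0.094>0$.

\medskip\noindent\emph{Case 3: $a,b\notin[u,\frac12]$.} Decrease $z$ while keeping $\alpha,\beta$ fixed. By Lemma~\ref{lem:edge} and the monotonicity of $\omega$, this decreases $F$. If $a$ or $b$ reaches $\frac12$, we are in Case 1 or 2. So we may assume that the triple is tight.

Suppose that $a>\frac12$. Tightness gives $a=\alpha(1-\alpha)/(1-2r)\le1/(4(1-2r))$, so $r>\frac14$. Bound $\omega$ by its tangent at $\frac12$, and apply the last claim of Lemma~\ref{lem:edge} with $c=\frac{12}{25}\mu$:
\[
F\ge\tfrac{25}{24}\big(a\alpha+b\beta+\tfrac{24}{25}\mu\Psi-r\big)-2ur+\tfrac u2\ge(4r-1)\big(\tfrac{25}{24}r-\tfrac u2\big)\ge0.
\]

There remain the tight triples with $a,b<u$. On the closed square $a,b\in[0,u]$, define $z\in[0,\frac16]$ by $ab=P:=z+z^2$ and consider
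\[
F_2=\omega(a)(a-z)+\omega(b)(b-z)+R,\qquad R=\frac u2+\frac{\mu z}{1+2z}.
\]
This equals $F$ in the interior of the square. Fix $\sigma=a+b$, so that $z$ ranges over an interval. With $Q=(1-sa)(1-sb)=1-s\sigma+s^2P\ge\frac{25}{36}$, we have
\[
QF_2=\sigma^2-2P-(2u+z)\sigma+4uz-s\big[P\sigma-2(2u+z)P+2uz\sigma\big]+RQ.
\]
Its second derivative in $z$ is
\[
-4-2s\sigma+2s\big(\tfrac{11}3+6z\big)+\frac\mu{1+2z}\Big(2s^2-\frac{4Q}{(1+2z)^2}\Big)+2s^2R.
\]
The first three terms sum to at most $-\frac4{15}$, the fourth is negative, and the last is at most $\frac8{75}$ since $R\le\frac13$. So $QF_2$ is concave in $z$, and it is enough to check the ends of the interval. Up to symmetry, these satisfy $b=0$, $a=u$ or $a=b$.
\begin{itemize}
\item If $b=0$, then $z=0$ and $F_2=(u-a)(\frac12-a)/(1-sa)\ge0$.
\item If $a=u$ and $b>0$, then $F_2=F_1(b,z)+(\frac12-u)z\ge0$ by \eqref{eq:F1}.
\item If $a=b$, then $a=g(r)$ and $F_2=2r\,\omega(g(r))+\frac u2+\mu\psi(r)$. The tangent to $\omega$ at $\frac4{15}$ gives
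\[
F_2\ge F_3(r):=2r\Big(-\frac{85}{134}+\frac{3750}{4489}\Big(g(r)-\frac4{15}\Big)\Big)+\frac u2+\mu\psi(r).
\]
By \eqref{eq:convex}, $F_3''\ge4\cdot\frac{3750}{4489}>3$. Also $F_3(\frac15)>0.0028$ and $|F_3'(\frac15)|<0.071$. Hence $F_3>0.0028-0.071^2/6>0$.
\end{itemize}
This proves \eqref{eq:chord} and the proposition.
\end{proof}

\end{document}
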